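\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sgn}{Sgn}

\newcommand{\betahat}{{\hat{\beta}}}
\newcommand{\betatilde}{{\tilde{\beta}}}
\newcommand{\betastar}{\beta^*}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}

\title{The Transfer Lasso Error Bound via One Inner Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Transfer Lasso shrinks regression coefficients toward both zero and a source estimate.
Its main guarantee is an $\ell_2$ error bound of Takada and Fujisawa.
We give a shorter proof of this bound: multiply the optimality equation by the estimation error, and apply one triangle inequality to the transfer term.
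The resulting bound is a sum of two terms.
It implies the original bound, with the same eigenvalue condition and the same probability.
The proof applies to every transfer weight $\alpha\in[0,1]$ and every noise-to-penalty ratio $0<c\le 1$, whereas one step of the earlier proofs is justified only for $c\le\alpha$.
This is the whole range of validity, since we show that the original bound is false for each $c>1$.
\end{abstract}

\section{Introduction}

A sparse regression model often has to be refitted on a small new sample while an earlier estimate is at hand.
Transfer Lasso~\cite{takada2020transfer} uses that estimate by dividing the Lasso penalty~\cite{tibshirani1996regression} between two centers, with weight $\alpha$ at zero and weight $1-\alpha$ at the earlier estimate.
The main theorem of Takada and Fujisawa~\cite[Theorem~1]{takada2020transfer} bounds its error in terms of the sparsity of the target and the $\ell_1$ error of the earlier estimate.

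The two proofs known to us~\cite{takada2020transfer,tomo2024note} take the same route.
They compare the objective values at the estimate and at the true parameter, expand and rearrange this comparison, discard the transfer penalty at the estimate, and solve a quadratic inequality.

In this paper, we start from the optimality equation instead.
Its right side has three terms, one for the noise and one for each center.
Their inner products with the error give the inequality that defines the restricted set in the theorem.
We then use the transfer term to absorb noise, rather than discarding it.
The deterministic part of the proof takes two displays.

The shorter argument also gives more.
First, the bound is smaller and has no nested square root, so the convergence rate can be read off directly.
Second, the noise only has to be dominated by the total penalty, not by the part centered at zero.
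This closes a gap in the earlier proofs for small $\alpha$.
All the tools are standard in Lasso theory; our contribution is their use in this theorem.

Section~2 sets out the estimator, its optimality equation, and related work.
Section~3 states the results and compares the proofs, and Section~4 concludes.
Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Methods}

\subsection{Transfer Lasso}

We observe $\y=\X\betastar+\varepsilon\in\mathbb{R}^n$, where $\X\in\mathbb{R}^{n\times p}$ is a fixed matrix with columns $\X_j$.
Write $S:=\supp(\betastar)$ and $s:=|S|$, and let $v_S$ denote the coordinates of a vector $v$ that lie in $S$.
Fix an initial estimate $\betatilde\in\mathbb{R}^p$, with error $\Delta:=\betatilde-\betastar$.
For $\lambda>0$ and $0\le\alpha\le1$, a Transfer Lasso estimate $\betahat$ is any minimizer of
\begin{align*}
  \mathcal{L}(\beta):=\frac{1}{2n}\|\y-\X\beta\|_2^2+\lambda\alpha\|\beta\|_1+\lambda(1-\alpha)\|\beta-\betatilde\|_1 .
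\end{align*}
Minimizers exist because $\mathcal{L}$ is continuous and coercive.
They need not be unique.

\subsection{Optimality Equation}

Let $\Sgn(t):=\{t/|t|\}$ for $t\neq0$ and $\Sgn(0):=[-1,1]$.
At a minimizer, zero lies between the left and right derivatives of $\mathcal{L}$ in each coordinate.
This is the usual KKT condition: there are $z_j\in\Sgn(\betahat_j)$ and $w_j\in\Sgn(\betahat_j-\betatilde_j)$, $j=1,\dots,p$, such that
\begin{align}
  \frac1n\X^\top\X(\betahat-\betastar)=\frac1n\X^\top\varepsilon-\lambda\alpha z-\lambda(1-\alpha)w .
  \label{eq:kkt}
\end{align}
Our proof of the error bound uses no other property of $\betahat$.

\subsection{Related Work}

Two lines of work are relevant: penalties centered at a prior estimate, and first-order arguments for the Lasso.

A sum of two $\ell_1$ norms, centered at zero and at a prior vector, was studied in compressed sensing by Mota, Deligiannis, and Rodrigues~\cite{mota2014compressed}.
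Bastani~\cite{bastani2021predicting} analyzed a regression estimator that corresponds to $\alpha=0$.
The closest work is~\cite{takada2020transfer}, to which the set $\mathcal{B}$, the eigenvalue condition, and the bound \eqref{eq:original} below are due.
That paper uses the KKT condition for its algorithm and for its results on signs and unchanged estimates, but not for the error bound.
Our coefficient $2\alpha+c-1$ appears there in the description of $\mathcal{B}$ for $\Delta=0$.
Tomo~\cite{tomo2024note} extended the bound and its proof to an elastic net penalty, and Takada and Fujisawa~\cite{takada2023adaptive} developed an asymptotic theory.

Restricted eigenvalue conditions go back to Bickel, Ritov, and Tsybakov~\cite{bickel2009simultaneous}.
It is well known that first-order optimality gains a factor of two over a comparison of objective values; see~\cite{geer2009conditions,koltchinskii2011nuclear,sun2012scaled} and, for general convex penalties, \cite[Proposition~3.2]{bellec2017towards}.
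The triangle inequality that we apply to the transfer term is the one behind the ``slow rate'' $2\lambda\|\betastar\|_1$ for the Lasso prediction error; see \cite[Section~3.1]{sun2012scaled}.
We borrow both ideas.
Our proof is the usual fast rate argument at $\alpha=1$ and the slow rate argument for the residuals $\y-\X\betatilde$ at $\alpha=0$.
It does not invoke any result of these papers.

\section{Theoretical Properties}

We first state the error bound, then compare its proof with the earlier ones, and finally show that its conditions cannot be removed.

\subsection{Estimation Error}

\begin{Assumption}[Sub-Gaussian Noise]
  \label{as:subg}
  The variables $\varepsilon_1,\dots,\varepsilon_n$ are independent, and there is $\sigma>0$ with ${\rm E}[e^{t\varepsilon_i}]\le e^{\sigma^2t^2/2}$ for all $i$ and all $t\in\mathbb{R}$.
\end{Assumption}

\begin{Assumption}[Normalized Features]
  \label{as:norm}
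  Every column satisfies $\|\X_j\|_2^2\le n$.
\end{Assumption}

Normalization is implicit in~\cite{takada2020transfer}, where the tail bound in the proof relies on it, and it is explicit in~\cite{tomo2024note}.

\begin{Definition}[Generalized Restricted Eigenvalue~\cite{takada2020transfer}]
  For $c>0$, set
  \begin{align*}
    \mathcal{B}&:=\left\{v\in\mathbb{R}^p:(\alpha-c)\|v_{S^c}\|_1+(1-\alpha)\|v-\Delta\|_1\le(\alpha+c)\|v_S\|_1+(1-\alpha)\|\Delta\|_1\right\},\\
    \phi&:=\inf_{v\in\mathcal{B}\setminus\{0\}}\frac{\|\X v\|_2^2}{n\|v\|_2^2}.
  \end{align*}
  If $\mathcal{B}=\{0\}$, we take $\phi=\infty$ and $1/\phi=0$.
\end{Definition}

\begin{Theorem}[Estimation Error]
  \label{th:error}
  Let Assumptions~\ref{as:subg} and~\ref{as:norm} hold, let $0<c\le1$, and suppose that $\phi>0$.
  Put $\nu_{n,c}:=2p\exp(-nc^2\lambda^2/(2\sigma^2))$.
  With probability at least $1-\nu_{n,c}$, every minimizer $\betahat$ satisfies
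  \begin{align}
    \|\betahat-\betastar\|_2\le a+b,
    \qquad
    a:=\frac{(2\alpha+c-1)_+\,\lambda\sqrt{s}}{\phi},
    \qquad
    b:=\sqrt{\frac{2(1-\alpha)\lambda\|\Delta\|_1}{\phi}},
    \label{eq:new}
  \end{align}
  where $t_+:=\max\{t,0\}$. In particular,
  \begin{align}
    \|\betahat-\betastar\|_2^2\le
    \frac{(\alpha+c)^2\lambda^2s}{\phi^2}
    \left(1+\sqrt{1+\frac{2(1-\alpha)\phi\|\Delta\|_1}{(\alpha+c)^2\lambda s}}\right)^2 .
    \label{eq:original}
  \end{align}
\end{Theorem}

Inequality \eqref{eq:original} is the conclusion of \cite[Theorem~1]{takada2020transfer}.
Its right side equals
\begin{align}
  \left(A+\sqrt{A^2+b^2}\right)^2,\qquad A:=\frac{(\alpha+c)\lambda\sqrt{s}}{\phi},
  \label{eq:A}
\end{align}
which is also how we read it when $s=0$ or $\phi=\infty$.
Since $\alpha\le1$, we have $a\le A$, so \eqref{eq:new} implies \eqref{eq:original} term by term.

For $\phi$ bounded away from zero, squaring \eqref{eq:new} gives the rate $O((\alpha+c)^2\lambda^2s+(1-\alpha)\lambda\|\Delta\|_1)$ of \cite[Theorem~2]{takada2020transfer}.
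For an exact initial estimate, $\Delta=0$, the squared bound $a^2$ is at most a quarter of \eqref{eq:original}, and it vanishes when $\alpha\le(1-c)/2$.

\subsection{Comparison with the Earlier Proofs}

The earlier proofs are elementary too.
We share with them the tail bound, the use of $\phi$, and the H\"older and Cauchy--Schwarz inequalities.
We no longer need to expand and rearrange $\mathcal{L}(\betahat)\le\mathcal{L}(\betastar)$, which takes up most of those proofs.
The quadratic formula is not needed either, nor is a further estimate to extract the rate from it.

The proofs also differ in scope.
With $v=\betahat-\betastar$, the argument in~\cite{takada2020transfer} drops
\begin{align*}
  (\alpha-c)\|v_{S^c}\|_1+(1-\alpha)\|v-\Delta\|_1
\end{align*}
from the smaller side of an inequality.
This is legitimate for $c\le\alpha$.
For $c>\alpha$, the dropped quantity is negative whenever $\betahat=\betatilde$ and $\betatilde_{S^c}\neq0$.
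At $\alpha=0$, this affects every $c>0$.
Our proof covers both cases at once.

\begin{Remark}
  The comparison $\mathcal{L}(\betahat)\le\mathcal{L}(\betastar)$ alone is too weak for the deterministic step over the whole range.
  Take $n=p=1$, $\X=\varepsilon=\lambda=c=1$, $\alpha=0$, $\betastar=0$, and $\betatilde=2$.
  Then $\phi=1$ and $\mathcal{L}(\beta)=(1-\beta)^2/2+|\beta-2|$.
  Both \eqref{eq:new} and \eqref{eq:original} read $|\betahat|\le2$, and the minimizer $\betahat=2$ attains equality.
  However, the larger value $\sqrt8$ satisfies $\mathcal{L}(\sqrt8)=\mathcal{L}(\betastar)=5/2$.
\end{Remark}

\subsection{Necessity of the Conditions}

The statement in~\cite{takada2020transfer} asks only for $c>0$ and does not list Assumption~\ref{as:norm}.
The next theorem shows that both of our explicit conditions are forced.
It plays no part in the proof of Theorem~\ref{th:error}.

\begin{Theorem}[Necessity]
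  \label{th:necessity}
  {\rm (i)} Fix any $c>1$ and any $\alpha\in[0,1]$.
  There is a sequence of problems satisfying Assumptions~\ref{as:subg} and~\ref{as:norm}, with i.i.d.\ Gaussian noise, $\phi=1$, and $\nu_{n,c}=1/2$, along which the probability of \eqref{eq:original} tends to zero.

  {\rm (ii)} If Assumption~\ref{as:norm} is omitted from Theorem~\ref{th:error}, then \eqref{eq:original} can fail with probability one while $\nu_{n,c}<1$.
\end{Theorem}

For $c>1$, our proof still gives \eqref{eq:new} with $a$ increased by $(c-1)\lambda\sqrt{p-s}/\phi$.
One simply bounds the middle term of \eqref{eq:second} below by $(c-1)\sqrt{p-s}\,\|v\|_2$.

\section{Conclusion}

We derived the Transfer Lasso error bound from one inner product with the optimality equation.
The argument is shorter than the earlier ones, gives a smaller bound, and covers every value of $c$ for which the theorem is true.

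\begin{thebibliography}{99}

\bibitem{bastani2021predicting}
H.~Bastani.
Predicting with proxies: Transfer learning in high dimension.
{\em Management Science}, 67(5), 2021.

\bibitem{bellec2017towards}
P.~C. Bellec, G.~Lecu\'e, and A.~B. Tsybakov.
Towards the study of least squares estimators with convex penalty.
arXiv:1701.09120, 2017.

\bibitem{bickel2009simultaneous}
P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov.
Simultaneous analysis of Lasso and Dantzig selector.
{\em Annals of Statistics}, 37(4), 2009.

\bibitem{koltchinskii2011nuclear}
V.~Koltchinskii, K.~Lounici, and A.~B. Tsybakov.
Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion.
{\em Annals of Statistics}, 39(5), 2011.

\bibitem{mota2014compressed}
J.~F.~C. Mota, N.~Deligiannis, and M.~R.~D. Rodrigues.
Compressed sensing with prior information: Optimal strategies, geometry, and bounds.
arXiv:1408.5250, 2014.

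\bibitem{sun2012scaled}
T.~Sun and C.-H. Zhang.
Scaled sparse linear regression.
{\em Biometrika}, 99(4), 2012. arXiv:1104.4595.

\bibitem{takada2020transfer}
M.~Takada and H.~Fujisawa.
Transfer learning via $\ell_1$ regularization.
In {\em Advances in Neural Information Processing Systems 33}, 2020.
We refer to the June 2020 version, arXiv:2006.14845.

\bibitem{takada2023adaptive}
M.~Takada and H.~Fujisawa.
Adaptive Lasso, Transfer Lasso, and beyond: An asymptotic perspective.
arXiv:2308.15838, 2023.

\bibitem{tibshirani1996regression}
R.~Tibshirani.
Regression shrinkage and selection via the lasso.
{\em Journal of the Royal Statistical Society, Series B}, 58(1), 1996.

\bibitem{tomo2024note}
Y.~Tomo.
A note on estimation error bound and grouping effect of Transfer Elastic Net.
arXiv:2412.01010, 2024.

\bibitem{geer2009conditions}
S.~A. van de Geer and P.~B\"uhlmann.
On the conditions used to prove oracle results for the Lasso.
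{\em Electronic Journal of Statistics}, 3, 2009.

\end{thebibliography}

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:error}}

\begin{proof}
The assumptions give ${\rm E}[\exp(\pm t\X_j^\top\varepsilon)]\le\exp(n\sigma^2t^2/2)$.
By Markov's inequality with $t=c\lambda/\sigma^2$ and a union bound, $\|\X^\top\varepsilon\|_\infty\le nc\lambda$ with probability at least $1-\nu_{n,c}$.
We work on this event.

Let $v:=\betahat-\betastar$.
Since $v_{S^c}=\betahat_{S^c}$ and $v-\Delta=\betahat-\betatilde$, the vectors $z,w\in[-1,1]^p$ in \eqref{eq:kkt} satisfy
$z^\top v=z_S^\top v_S+\|v_{S^c}\|_1$ and $w^\top v=w^\top\Delta+\|v-\Delta\|_1$.
Multiplying \eqref{eq:kkt} by $v^\top/\lambda$, and then using $\|v-\Delta\|_1\ge\|v\|_1-\|\Delta\|_1$, we get
\begin{align}
  0\le\frac{\|\X v\|_2^2}{n\lambda}
  &\le c\|v\|_1+\alpha\left(\|v_S\|_1-\|v_{S^c}\|_1\right)+(1-\alpha)\left(\|\Delta\|_1-\|v-\Delta\|_1\right)
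  \label{eq:first}\\
  &\le(2\alpha+c-1)\|v_S\|_1-(1-c)\|v_{S^c}\|_1+2(1-\alpha)\|\Delta\|_1 .
  \label{eq:second}
\end{align}
The nonnegativity of the right side of \eqref{eq:first} says exactly that $v\in\mathcal{B}$.
Hence \eqref{eq:second}, together with $c\le1$ and $\|v_S\|_1\le\sqrt{s}\,\|v\|_2$, gives
\begin{align*}
  \|v\|_2^2\le\frac{\|\X v\|_2^2}{n\phi}\le a\|v\|_2+b^2 .
\end{align*}
Either $\|v\|_2\le b$, or division by $\|v\|_2>b$ yields $\|v\|_2\le a+b$.
This proves \eqref{eq:new}, and \eqref{eq:original} follows by \eqref{eq:A}.
\end{proof}

\subsection{Proof of Theorem \ref{th:necessity}}

\begin{proof}
(i) Let $n=p\to\infty$, $\X=\sqrt{n}\,I$, $\varepsilon\sim N(0,I)$, $\sigma=1$, and $\betatilde=\betastar=(1,0,\dots,0)^\top$.
Set $\tau:=\sqrt{2\log(4p)}/c$ and $\lambda:=\tau/\sqrt{n}$.
Then $\mathcal{B}=\mathbb{R}^p$, $\phi=1$, and $\nu_{n,c}=1/2$, and \eqref{eq:original} asserts that
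\begin{align}
  \|\betahat-\betastar\|_2^2/\lambda^2\le4(\alpha+c)^2 .
  \label{eq:false}
\end{align}
Fix $\theta\in(1,c)$, and let $N$ count the indices $j$ with $\varepsilon_j\ge\theta\tau$.
For each of them, \eqref{eq:kkt} gives $\betahat_j-\betastar_j\ge\varepsilon_j/\sqrt{n}-\lambda\ge(\theta-1)\lambda$.
The left side of \eqref{eq:false} is therefore at least $(\theta-1)^2N$.
The variable $N$ is binomial, and integrating the Gaussian density over $[\theta\tau,\theta\tau+1]$ shows that
\begin{align*}
  {\rm E}[N]\ge\frac{p}{\sqrt{2\pi}}\,e^{-(\theta\tau+1)^2/2}=p^{\,1-\theta^2/c^2+o(1)}\to\infty .
\end{align*}
Since ${\rm Var}(N)\le{\rm E}[N]$, Chebyshev's inequality gives $N\to\infty$ in probability.
Thus the probability of \eqref{eq:false} tends to zero.

(ii) Let $n=p=1$, $\X=11$, $\betatilde=\betastar=1$, $\alpha=c=\sigma=1$, and $\lambda=2$, and let $\varepsilon$ be uniform on $\{-1,1\}$.
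Then $\phi=121$ and $\nu_{n,c}=2e^{-2}<1$, and \eqref{eq:original} asserts that $121\,|\betahat-\betastar|\le8$.
But \eqref{eq:kkt} gives $121\,|\betahat-\betastar|\ge11-2=9$ for both values of $\varepsilon$.
\end{proof}

\end{document}
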